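\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Def}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fdr}{\textsc{fdr}}
\newcommand{\fdp}{\textsc{fdp}}
\newcommand{\fnr}{\textsc{fnr}}
\newcommand{\fnp}{\textsc{fnp}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\op}{o_{\mathbb{P}}(1)}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Distribution-free Multiple Testing Beyond Thresholding:\\ A Sparsity Limit on Adapting to a Symmetric Null}
\author{Claude}
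\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ independent test statistics in a location model, $n^{1-\beta}$ of which are shifted by a common amount $\mu\to\infty$. The null density is unknown, symmetric, and has finite Fisher information. We ask whether one can do as well as the best procedure, of threshold type or not, that knows this density. The answer changes at $\beta=2/3$. When $\beta<2/3$, a procedure based on signs and ranks keeps the false discovery proportion below a fixed level with high probability, and is asymptotically as powerful as any procedure that does so at a smaller level. When $\beta>2/3$ and $\mu=\sqrt{2r\log n}$ with $0<r<\beta$, every procedure has trivial asymptotic risk under some fixed null with normal tails, although knowing that null would allow vanishing risk. For H\"older densities of order $s$ the transition is at $\beta=s/(s+1)$. The examples also show that the boundary $r=\beta$ of Arias-Castro and Chen does not extend to all procedures in their model, contrary to their conjecture.
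\end{abstract}

\section{Introduction}\label{sec:intro}

When many hypotheses are tested at once, decisions are made far in the tail of the null distribution, which is where that distribution is least well known. Arias-Castro and Chen (2016) showed that symmetry can replace this knowledge. In sparse location models with light tails, the procedure of Barber and Cand\`es (2015) (BC), which uses only the symmetry of the null, reaches the same first-order boundary as the procedure of Benjamini and Hochberg (1995) (BH), which uses exact P-values. They proved that no threshold procedure does better, and conjectured that no procedure at all does better (Remark 8 of their preprint).

We determine how much of this survives when the benchmark is the best of all procedures that know the null. The conjecture fails, so this benchmark is strictly more demanding than BH. Our main result is that it can still be matched without knowing the null, but only up to a sharp level of sparsity, which is set by the regularity of the null density.

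\subsection{The model and the risk}\label{sec:model}

Let $Z,Z_1,\dots,Z_n$ be independent with density $f$ and survival function $\Psi$. The density does not depend on $n$. The set $\F$ of false nulls, or \emph{signals}, is drawn uniformly among the subsets of $[n]$ of size $m$, independently of the $Z_i$. We observe
\begin{equation}\label{model}
X_i=Z_i+\mu\,\mathbb{I}\{i\in\F\},\qquad m=\lfloor n^{1-\beta}\rfloor,\quad 0<\beta<1 \text{ fixed}.
\end{equation}
A procedure is any measurable, possibly randomized, map from $(X_1,\dots,X_n)$ to a set $\R\subset[n]$ of rejections. In asymptotic statements it is a sequence of such maps. With $T=|\R\cap\F|$, $V=|\R\setminus\F|$ and $0/0=0$, let
\[
\fdp=\frac{V}{V+T},\qquad \fnp=1-\frac Tm,\qquad \fdr=\E(\fdp),\qquad \fnr=\E(\fnp).
\]
The \emph{risk} is $\fdr+\fnr$. Rejecting nothing has risk 1. To cover FDR levels that are polynomially small, we also use
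\[
\risk_\alpha=n^\alpha\,\fdr+\fnr,\qquad 0\le\alpha<1-\beta \text{ fixed},\qquad\text{and write}\quad \theta=\alpha+\beta .
\]
On a first reading one may take $\alpha=0$ and $\theta=\beta$.

Following Arias-Castro and Chen (2016), we call $f$ asymptotically generalized Gaussian (AGG) with exponent $\gamma\ge1$ if $\log\Psi(x)\sim-x^\gamma/\gamma$ as $x\to\infty$. The \emph{AGG model} is \eqref{model} with such a density and
\begin{equation}\label{mu}
\mu=(\gamma r\log n)^{1/\gamma},\qquad r>0\text{ fixed}.
\end{equation}

\subsection{Threshold procedures and other procedures}

A threshold procedure rejects the statistics that exceed a data-dependent cutoff. In the AGG model, Arias-Castro and Chen (2016) show that its risk has limit inferior at least 1 if $r<\beta$. If $r>\beta$, suitably calibrated BH has vanishing risk, and so does BC when $f$ is symmetric. Rabinovich et al.\ (2020) obtain the optimal rates among threshold procedures, under a more precise tail condition.

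Lower bounds for all procedures are known in other settings. Abraham et al.\ (2024) find the sharp boundary for sparse sequences under a monotone likelihood ratio assumption. Nie and Wu (2023) find the optimal tradeoff in a two-group model with fixed parameters. It is also well understood that one should rank by the likelihood ratio (Sun and Cai, 2007), and that thresholding the statistics can lose power when this ratio is not monotone (Chi, 2007; Cao et al., 2013), as happens with power-law tails (Chen et al., 2018). We will see that it can lose all of the power even when $\Psi$ is uniformly within one percent of the normal survival function.

\subsection{Adaptation under symmetry}

For error control, our procedures require only the following.
\begin{equation}\label{sym}
\begin{gathered}
\textit{The $X_i$ are independent with continuous distributions,}\\
\textit{and those of the true nulls are symmetric about 0.}
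\end{gathered}
\end{equation}
(In model \eqref{model} this is understood conditionally on $\F$.) For power we need some regularity. The classical condition in a location model is finite Fisher information. Under it, the center of an unknown symmetric density can be estimated as efficiently as if its shape were known (Stone, 1975). The next two statements show that the analogue in multiple testing holds for $\beta<2/3$ and fails for $\beta>2/3$. They are special cases of Theorems~\ref{thm:block} and~\ref{thm:lower}, respectively.

\begin{cor}\label{cor:yes}
Fix $q\in(0,1)$. There is a procedure, based only on the signs of the $X_i$ and the ranks of the $|X_i|$, with $\P(\fdp>q)\le1/n$ under \eqref{sym} and the following property. In model \eqref{model}, suppose that $f$ is symmetric with finite Fisher information, $\mu\to\infty$, and $\beta<2/3$. Then its FNR exceeds by at most $o(1)$ that of any procedure with $\P(\fdp>q')\to0$ for some $q'<q$, even one that knows $f$, $m$ and $\mu$.
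\end{cor}

\begin{cor}\label{cor:no}
Suppose that $\beta>2/3$ and $\mu=\sqrt{2r\log n}$ with $0<r<\beta$. For every procedure there is a symmetric density $f$ with finite Fisher information, whose survival function is everywhere within one percent of the standard normal one, under which the risk of the procedure has limit inferior at least 1. Under the same $f$, a procedure that knows $f$ has $\fdr=0$ and $\fnr\to0$.
\end{cor}

The closest impossibility results that we know of take BH as the benchmark. Roquain and Verzelen (2022) consider a normal null with unknown parameters and show that BH cannot be mimicked when there are too many signals. Mary and Roquain (2022) study how large a sample from the null is needed to mimic BH. In Corollary~\ref{cor:no} the obstacle is different: the P-values are known almost exactly, and it is the null density that cannot be learned in time.

On the positive side, rankings learned from the data are used with FDR control by Lei and Fithian (2018) and Marandon et al.\ (2024). Under a symmetric null, Xiang et al.\ (2026) use the local odds of a negative sign to estimate an upper bound on the local false discovery rate, and prove consistency when the marginal distribution is fixed. Our procedures rest on the same principle. The new point is the level of sparsity up to which it works, together with a proof that nothing works beyond that level.

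\subsection{Content}
Section~\ref{sec:known} sets up the benchmark in the AGG model. Section~\ref{sec:lower} contains the lower bound for an unknown null. Section~\ref{sec:upper} presents two distribution-free procedures that match it. All proofs are in Section~\ref{sec:proofs}.

\section{The AGG model with a known null}\label{sec:known}

The AGG condition controls $f$ only on average. A signal lands at a typical point near $\mu$, and what matters is the value of $f$ at such a point.

\begin{Def}
A Borel set $B$ is \emph{thin} if the Lebesgue measure of $B\cap[t,t+1]$ tends to 0 as $t\to\infty$. For an AGG density $f$ and $a>0$, let $D_a=\{x: f(x)>\exp(-a|x|^\gamma/\gamma)\}$, and with $\inf\emptyset=\infty$ define
\[
\kappa_-=\sup\{a: D_a\text{ is thin}\},\qquad \kappa_+=\inf\{a: \mathbb{R}\setminus D_a\text{ is thin}\}.
\]
\end{Def}

We always have $1\le\kappa_-\le\kappa_+\le\infty$. Indeed, $D_a$ increases with $a$, and for $a<1$ the measure of $D_a\cap[t,t+1]$ is at most $\Psi(t)\exp(a(t+1)^\gamma/\gamma)\to0$. If $f$ is eventually nonincreasing, then $f(x)\ge(\Psi(x)-\Psi(2x))/x$ for large $x$, so that $\kappa_+=1$.

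\begin{prp}\label{prp:known}
In the AGG model, let $R_n^*$ be the infimum of $\risk_\alpha$ over all procedures, which may depend on $f$, $m$ and $\mu$.
\begin{itemize}
\item[(a)] If $r\kappa_->\theta$ then $R_n^*\to0$. If $r\kappa_-<\theta$ then $\limsup R_n^*>0$.
\item[(b)] If $r\kappa_+<\theta$ then $R_n^*\to1$. If $r\kappa_+>\theta$ then $\liminf R_n^*<1$.
\end{itemize}
\end{prp}

Thus the conjecture of Arias-Castro and Chen holds for an AGG density if and only if $\kappa_+=1$. To see that it can fail, consider the reference density
\[
\psi(x)=C_\gamma e^{-\Lambda(x)},\qquad \Lambda(x)=(1+x^2)^{\gamma/2}/\gamma,
\]
with survival function $\Psi_0$. It is AGG, and it is the standard normal density when $\gamma=2$. We say that $f$ is \emph{$\eta$-close} to $\psi$ if
\begin{equation}\label{close}
\sup_x\big|\Psi(x)/\Psi_0(x)-1\big|\le\eta\qquad\text{and}\qquad \lim_{x\to\infty}\Psi(x)/\Psi_0(x)=1 .
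\end{equation}
Such a density is AGG.

\begin{prp}\label{prp:example}
For any $\gamma\ge1$, $\eta>0$ and $\kappa\in(1,\infty]$, there is a symmetric density that is $\eta$-close to $\psi$ and has $\kappa_-=\kappa_+=\kappa$. It can be taken to have bounded derivatives of all orders, bounded variation and finite Fisher information.
\end{prp}

For this density the boundary is $r=\beta$ among threshold procedures and $r=\beta/\kappa$ among all procedures. It is obtained by gathering most of the tail mass of $\psi$ into narrow teeth, so that nearly all signals fall between the teeth.

\section{A lower bound when the null is unknown}\label{sec:lower}

We say that $f$ is H\"older of order $s>0$ if, with $\ell=\lceil s\rceil-1$, there is a constant $C$ such that $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le C|x-y|^{s-\ell}$ for all $x,y\in\mathbb{R}$. It has finite Fisher information if it is absolutely continuous and $\int_{f>0}(f')^2/f<\infty$.

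\begin{Def}
A density is \emph{regular of order $s$} if it is H\"older of order $s$, or if $s=1$ and it has bounded variation, or if $s=2$ and it has finite Fisher information.
\end{Def}

\begin{thm}\label{thm:lower}
Consider \eqref{model} with \eqref{mu}. Fix $s>0$ and $\eta>0$, assume that
\[
\theta>\frac{s}{s+1}\qquad\text{and}\qquad r<\theta,
\]
and fix $\kappa\in[\theta/r,\infty]$. There is a probability distribution $\Pi$ on symmetric densities, not depending on $n$, with the following properties.
\begin{itemize}
\item[(a)] Every $f$ drawn from $\Pi$ is $\eta$-close to $\psi$ and has $\kappa_-=\kappa_+=\kappa$. It is H\"older of order $s$, has bounded variation if $s\ge1$, and has finite Fisher information if $s\ge2$. It is positive everywhere if $\kappa<\infty$, and vanishes outside a thin set if $\kappa=\infty$.
\item[(b)] Take any procedure, which may depend on $\Pi$ and on all the parameters, but not on $f$. For $\Pi$-almost every $f$, when the null density is $f$,
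\[
\max\{n^\alpha\fdp,\ \fnp\}\ge1-\op,\qquad\text{and hence}\qquad \liminf_{n\to\infty}\risk_\alpha\ge1 .
\]
\end{itemize}
\end{thm}

If $\kappa>\theta/r$, knowing $f$ gives vanishing risk by Proposition~\ref{prp:known}. If $\kappa=\infty$, it suffices to reject when $f(X_i)=0$. This rule has $\fdr=0$, and $\fnr\to0$ by Lemma~\ref{lem:thin} below. Corollary~\ref{cor:no} is the case $\gamma=s=2$, $\alpha=0$, $\kappa=\infty$.

\begin{rem}
The exponent can be read off as follows. Regularity of order $s$ allows a tooth of height $h$ to have width about $h^{1/s}$. Such a tooth receives about $nh^{1+1/s}$ observations, so it cannot be located when $h\ll n^{-s/(s+1)}$. (This critical height also appears in density estimation; see Patschkowski and Rohde, 2016.) On the other hand, teeth of height $h$ produce too many false discoveries when $h\gg n^{-\theta}$. Both can happen exactly when $\theta>s/(s+1)$.
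\end{rem}

\section{The performance of the run procedure}\label{sec:upper}

Arrange the observations by decreasing absolute value and record their signs. We call this the \emph{sign sequence}. Given $q\in(0,1)$, the \emph{run procedure} rejects every hypothesis that belongs to a run of at least
\[
k=\big\lceil(1+\log_2n)/q\big\rceil
\]
consecutive plus signs. It is a multiple testing counterpart of the run-based tests of the global null studied by Arias-Castro and Wang (2013). Unlike BC, it can reject anywhere in the sequence.

\begin{thm}\label{thm:run}
Under \eqref{sym}, the run procedure has $\fdr\le q$ for every $n$. In the AGG model with $f$ symmetric and $q=n^{-\alpha+o(1)}$, it has $\fnr\to0$ in each of the following cases:
\begin{itemize}
\item[(i)] $r>\theta$;
\item[(ii)] $f$ is regular of order $s$, $\theta<s/(s+1)$, and $r\kappa_->\theta$.
\end{itemize}
In these cases the choice $q=n^{-\alpha}/\log n$ gives $\risk_\alpha\to0$.
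\end{thm}

The procedure uses no knowledge of $f$, $s$, $\gamma$, $\beta$ or $r$. Combining Theorems~\ref{thm:lower} and~\ref{thm:run} with Propositions~\ref{prp:known} and~\ref{prp:example} gives a boundary with a jump.

\begin{cor}\label{cor:boundary}
Fix $s>0$ and $\kappa\in(1,\infty]$. In the AGG model, consider the class of symmetric densities that are regular of order $s$ and have $\kappa_-=\kappa_+=\kappa$. Let
\[
\rho(\theta)=\begin{cases}\theta/\kappa,&\theta<s/(s+1),\\ \theta,&\theta>s/(s+1).\end{cases}
\]
A single procedure with $\risk_\alpha\to0$ under every density in the class exists if $r>\rho(\theta)$, and does not exist if $r<\rho(\theta)$. When the density is known, the boundary is $\theta/\kappa$ on both sides of $s/(s+1)$.
\end{cor}

We do not treat the equality cases $\theta=s/(s+1)$ and $r=\rho(\theta)$.

\subsection{A variant with optimal power}

Below the transition, more than the boundary can be matched, and no tail condition is needed. Fix $q\in(0,1)$, and now let $k=\lceil(\log n)^2\rceil$ and $\Delta=2\sqrt{k\log n}$, where $n\ge2$. Cut the sign sequence into consecutive blocks of length $k$, discarding an incomplete last block. Let $n_B^+$ and $n_B^-$ be the numbers of plus and minus signs in block $B$. Order the blocks by increasing $n_B^-$, and let $S$ be the longest initial segment of this ordering, possibly empty, such that
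\begin{equation}\label{block}
\sum_{B\in S}(n_B^-+\Delta)\le q\sum_{B\in S}n_B^+ .
\end{equation}
The \emph{block procedure} rejects the hypotheses that have a plus sign and lie in a block of $S$. The values of $k$ and $\Delta$ are chosen for the asymptotic theory and are not tuned for practical sample sizes.

\begin{thm}\label{thm:block}
Under \eqref{sym}, the block procedure has $\P(\fdp>q)\le1/n$. In model \eqref{model}, suppose that $f$ is symmetric and regular of order $s$, that $\beta<s/(s+1)$, and that $\mu\to\infty$ at any rate. Let $\R'$ be any procedure, possibly depending on $f$, $m$ and $\mu$, such that $\P(\fdp(\R')>q')\to0$ for some $q'\in(0,q)$. Then
\[
\fnr(\text{\rm block})\le\fnr(\R')+o(1).
\]
\end{thm}

The range of $\beta$ is sharp, apart from its endpoint. In the setting of Theorem~\ref{thm:lower} with $\alpha=0$ and $\kappa=\infty$, for $\Pi$-almost every $f$, a procedure with $\P(\fdp>q)\to0$ has $\fnr\to1$, while one that knows $f$ has $\fdr=0$ and $\fnr\to0$.

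\section{Proofs}\label{sec:proofs}

We write $P_0(A)=\int_Af$ and $P_1(A)=\int_Af(\cdot-\mu)$, and $|I|$ for the length of an interval $I$. Since $T\le m$, we have, when $V\ge1$,
\begin{equation}\label{manyV}
n^\alpha\fdp\ge\big(n^{-\alpha}+n^{1-\theta}/V\big)^{-1},\qquad\text{which is at least $1-o(1)$ if } V\gg n^{1-\theta}.
\end{equation}
Under \eqref{mu}, $\exp(-x^\gamma/\gamma)=n^{-r+o(1)}$ uniformly over $|x-\mu|\le\sqrt\mu$.

Besides Chernoff's bounds for sums of Bernoulli variables, we use the following inequalities.
\begin{itemize}
\item A sum of at most $k$ independent uniform signs exceeds $t$ with probability at most $e^{-t^2/2k}$. The mean of $M$ draws without replacement from a population of zeros and ones deviates from the population mean by more than $t$, in a given direction, with probability at most $e^{-2Mt^2}$ (Hoeffding, 1963).
\item If a function of $M$ independent variables changes by at most $d$ when one variable is changed, it exceeds its mean by $t$ with probability at most $e^{-2t^2/Md^2}$ (McDiarmid, 1989).
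\end{itemize}

\subsection{Preliminaries}

\begin{lem}\label{lem:thin}
If $B$ is thin, then $\P(Z+u\in B)\to0$ as $u\to\infty$. Conversely, if $\P(Z+\mu\in B)\to0$ along the sequence \eqref{mu}, then $B$ is thin.
\end{lem}

\begin{proof}
Let $g(u)=\P(Z+u\in B)$. Then $g(u)\le\P(|Z|>L)+\int_{(B-u)\cap[-L,L]}f$. If $B$ is thin, the domain of the integral has vanishing measure for each fixed $L$, and the first claim follows.

For the converse, $g$ is uniformly continuous because translation is continuous in $L^1$. The sequence \eqref{mu} tends to infinity with vanishing increments, so $g(u)\to0$ as $u\to\infty$. Take $L$ with $\P(|Z|\le L)\ge1/2$. By Fubini's theorem, the measure of $B\cap[t,t+1]$ is at most $2\int_{t-L}^{t+1+L}g(u)\,du$, which tends to 0.
\end{proof}

All our lower bounds exhibit a set of indices within which signals and true nulls cannot be told apart.

\begin{lem}\label{lem:exch}
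Let $\cC\subset[n]$ be a random set, $M=|\cC\cap\F|$ and $N=|\cC\setminus\F|$. Suppose that $\R$, $\cC$ and $M$ are measurable with respect to a $\sigma$-field $\cG$, and that, given $\cG$, the set $\cC\cap\F$ is uniform among the subsets of $\cC$ of size $M$. Then for $\delta>0$, on the event $M\wedge N\ge1$,
\[
\P\bigg(\frac{|\R\cap\cC\setminus\F|}{N}<\frac{|\R\cap\cC\cap\F|}{M}-\delta\ \bigg|\ \cG\bigg)\le2e^{-\delta^2(M\wedge N)/2}.
\]
\end{lem}

\begin{proof}
Given $\cG$, both ratios are means of samples without replacement from the population $(\mathbb{I}\{i\in\R\}:i\in\cC)$. Apply Hoeffding's inequality to each with $t=\delta/2$.
\end{proof}

\begin{lem}\label{lem:ratio}
In model \eqref{model}, let $B=B_n$ and $c=c_n$ satisfy $f\ge cf(\cdot-\mu)$ on $B$ and $(n-m)c\to\infty$. For any procedure, the numbers $T_B$ and $V_B$ of true and false discoveries with $X_i\in B$ satisfy
\[
\frac{V_B}{(n-m)c}\ge\frac{T_B}{m}-\op .
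\]
\end{lem}

\begin{proof}
Let $p=P_1(B)$. Passing to subsequences, we may assume that $p$ converges. If the limit is 0, then $T_B/m=\op$ and there is nothing to prove. Otherwise, put in $\cC$ every signal with $X_i\in B$, and every true null with $X_i\in B$ independently with probability $cf(X_i-\mu)/f(X_i)$. Let $\cG$ be generated by the data, $\cC$, $\F\setminus\cC$ and the randomization of the procedure. The indices in $\cC$ contribute the factor $c^N\prod_{i\in\cC}f(X_i-\mu)$ to the likelihood, whichever $M$ of them are signals. So Lemma~\ref{lem:exch} applies. It remains to note that $M\sim\mathrm{Bin}(m,p)$ and $N\sim\mathrm{Bin}(n-m,cp)$ are equivalent in probability to their means, which diverge.
\end{proof}

Regularity enters the upper bounds through the next lemma. Single points count as intervals.

\begin{lem}\label{lem:partition}
Let $f$ be regular of order $s$ and let $H\ge1$. There is a constant $C$ such that, for every $h\in(0,1]$, every bounded interval $W$ with $|W|\ge1$ can be partitioned into at most $C|W|h^{-1/s}$ intervals of length at most $h^{1/s}$, on each of which $\min(f,Hh)$ varies by at most $h$.
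\end{lem}

\begin{proof}
The condition on the lengths costs at most $|W|h^{-1/s}$ additional cuts, so we ignore it.

If $f$ is H\"older, cut $W$ into $O(|W|h^{-1/s})$ intervals, on each of which $f$ is within $h/4$ of a Taylor polynomial $Q$ of degree less than $s$. If $Q$ is not constant, cut again at the boundedly many points where $Q=jh/2$ for an integer $0\le j\le\lceil2H\rceil+1$. On each resulting interval, either $Q$ varies by at most $h/2$, so that $f$ varies by at most $h$, or $Q\ge Hh+h/2$, so that $f\ge Hh$.

If a function has total variation $v$ on $W$, the preimages of the intervals $[jd,(j+1)d)$ under its cumulative variation form at most $1+v/d$ intervals, on each of which the function varies by at most $d$. With $d=h$, this settles the case of bounded variation.

If $f$ has Fisher information $J<\infty$, then $\sqrt f$ is absolutely continuous and its derivative has squared $L^2$ norm $J/4$. Its variation on $W$ is thus at most $\sqrt{|W|J}/2$. Apply the previous remark to $\sqrt f$ with $d=\sqrt{h/H}/2$, and note that $y\mapsto\min(y^2,Hh)$ is Lipschitz with constant $2\sqrt{Hh}$.
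\end{proof}

\subsection{Proof of Proposition~\ref{prp:known}}

By Lemma~\ref{lem:thin}, $P_1(D_a)\to0$ if and only if $D_a$ is thin, and $P_1(D_a)\to1$ if and only if its complement is thin. We show that
\begin{equation}\label{sandwich}
R_n^*\le P_1(D_a)+o(1)\ \text{ if }ar>\theta,\qquad R_n^*\ge P_1(D_a)-o(1)\ \text{ if }ar<\theta .
\end{equation}
The four claims then follow by taking $a$ strictly between $\theta/r$ and $\kappa_-$, or between $\theta/r$ and $\kappa_+$. Let $W=[\mu-\sqrt\mu,\mu+\sqrt\mu]$, so that $P_1(W)\to1$, and fix $\delta>0$.

\paragraph{Case: $ar>\theta$.}
Let $A=W\setminus D_a$ and $p=P_1(A)=1-P_1(D_a)-o(1)$. If $p<\delta$, rejecting nothing has risk $1\le1-p+\delta$. Otherwise, reject when $X_i\in A$. Then $\fnr=1-p$ and $\E V\le n^{1-ar+o(1)}$. Since $T\sim\mathrm{Bin}(m,p)$ is independent of $V$,
\[
n^\alpha\fdr\le n^\alpha\E(V)\E\Big(\frac1{1+T}\Big)\le\frac{n^{\alpha+1-ar+o(1)}}{(m+1)\delta}\to0 .
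\]

\paragraph{Case: $ar<\theta$.}
Take $b\in(ar,\theta)$, $c=n^{-b}$, and $B=\{x\in W\cap D_a: f(x-\mu)\le\log n\}$. Then $P_1(B)=P_1(D_a)-o(1)$, and Lemma~\ref{lem:ratio} applies for large $n$. If $T_B\le\delta m$, then $\fnp\ge P_1(B)-\delta-\op$. If $T_B>\delta m$, then outside an event of vanishing probability $V\ge\delta(n-m)c/2\gg n^{1-\theta}$, and \eqref{manyV} applies. Hence every procedure has $\risk_\alpha\ge P_1(D_a)-\delta-o(1)$.

\medskip
As $\delta$ is arbitrary, \eqref{sandwich} follows. \qed

\subsection{Proof of Proposition~\ref{prp:example} and of Theorem~\ref{thm:lower}(a)}\label{sec:comb}

\paragraph{Combs.}
Fix a $C^\infty$ probability density $\omega$ supported in $[0,1]$ and an integer $j_0\ge2$. A \emph{mesh} is a sequence $(d_j:j\ge j_0)$ such that $1/d_j$ is an integer and $d_j\le j^{-\gamma}$. It divides each interval $[j,j+1)$ into \emph{cells} of length $d_j$. In each cell $I\subset[j,j+1)$, choose a subinterval $[y_I,y_I+d_j/j)$ and define the \emph{tooth}
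\[
\phi_I(x)=(j/d_j)\,\omega\big((x-y_I)j/d_j\big).
\]
If $u\ge0$ is even, integrable and zero on $[-j_0,j_0]$, its \emph{comb} is
\[
\tilde u(x)=\sum_I\Big(\int_Iu\Big)\big(\phi_I(x)+\phi_I(-x)\big).
\]
This function is even and $C^\infty$, vanishes outside a thin set, and has the same integral as $u$ over each cell.

On $[j,j+1)$ the comb consists of $1/d_j$ non-overlapping copies of $\omega$, rescaled to width $d_j/j$ and multiplied by at most $h_j:=j\sup_{[j,j+1]}u$. Each copy has H\"older constant $O(h_j(j/d_j)^t)$ at order $t$. The H\"older constant of a sum of non-overlapping copies is at most twice their largest one. Also, the interval $[j,j+1)$ contributes $O(h_j/d_j)$ to the total variation of $\tilde u$, and $O(h_jj/d_j^2)$ to $\int(\tilde u')^2/\tilde u$. Here $\int(\omega')^2/\omega$ is finite because any nonnegative $C^2$ function $g$ on $\mathbb{R}$ satisfies $(g')^2\le2g\sup|g''|$. Consequently, if
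\begin{equation}\label{summable}
\sum_jh_j(j/d_j)^t<\infty,
\end{equation}
then $\tilde u$ is H\"older of order $t$, has bounded variation if $t\ge1$, and has $\int(\tilde u')^2/\tilde u<\infty$ if $t\ge2$.

\paragraph{The density.}
Let $\chi$ be even and $C^\infty$ with values in $[0,1]$, equal to 1 on $[-j_0,j_0]$ and to 0 outside $[-j_0-1,j_0+1]$. For $1<a<\kappa$, write $\psi=u_0+u_1+u_2$, where
\begin{gather*}
u_0=\chi\psi+(1-\chi)C_\gamma e^{-\kappa\Lambda},\\
u_1=(1-\chi)C_\gamma(e^{-\Lambda}-e^{-a\Lambda}),\qquad u_2=(1-\chi)C_\gamma(e^{-a\Lambda}-e^{-\kappa\Lambda}),
\end{gather*}
with $e^{-\kappa\Lambda}=0$ if $\kappa=\infty$. Define the symmetric density
\[
f=u_0+\tilde u_1+\tilde u_2,
\]
where the two combs may use different meshes. Outside a thin set $f=C_\gamma e^{-\kappa\Lambda}$, so $\kappa_-=\kappa_+=\kappa$. If $\kappa<\infty$, then $f\ge u_0>0$.

The function $u_0$ has bounded derivatives of all orders, bounded variation, and $\int(u_0')^2/u_0<\infty$. The last functional is subadditive by the Cauchy--Schwarz inequality. So $f$ has whichever of our regularity properties both combs have.

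We check \eqref{close}. Let $x\in[j,j+1)$ with $j\ge j_0$. Since $|\Lambda'|=O(j^{\gamma-1})$ on $[0,j+2]$, the density $\psi$ is within a constant factor of $\psi(x)$ on $[x-j^{1-\gamma},x+j^{1-\gamma}]$. Hence $\Psi_0(x)$ is at least a constant times $j^{1-\gamma}\psi(x)$. Combing preserves the mass of each cell, so only the cell of each mesh that contains $x$ contributes to $\Psi(x)-\Psi_0(x)$. This difference is therefore $O(j^{-\gamma}\psi(x))$. Thus $|\Psi(x)/\Psi_0(x)-1|\le C/j$, with $C$ depending only on $\gamma$. For $|x|\le j_0$ we have $\Psi(x)=\Psi_0(x)$. For $x<-j_0$, symmetry shows that the relative error is at most that at $-x$. So \eqref{close} holds once $j_0\ge C/\eta$.

\paragraph{The meshes.}
For $u_1$ we always take $d_j=1/\lceil j^\gamma\rceil$, with the teeth in fixed positions. Then \eqref{summable} holds for every $t$, and all derivatives of $\tilde u_1$ are bounded. Treating $u_2$ in the same way proves Proposition~\ref{prp:example}.

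For Theorem~\ref{thm:lower}, fix $b$ and $b'$ such that
\begin{equation}\label{b}
\max\Big\{r,\frac{s}{s+1}\Big\}<b<b'<\theta,
\end{equation}
and let $a=b/r$, which lies in $(1,\kappa)$. For $u_2$ we take the much finer mesh
\[
\frac1{d_j}=\bigg\lceil j^\gamma\exp\Big(\frac{j^\gamma}{\gamma r(s+1)}\Big)\bigg\rceil .
\]
Since $\Lambda(j)\ge j^\gamma/\gamma$, the $j$-th term of \eqref{summable} with $t=s$ is at most a polynomial in $j$ times
\[
\exp\Big(-\Big(b-\frac{s}{s+1}\Big)\frac{j^\gamma}{\gamma r}\Big),
\]
so the series converges. We draw the positions $y_I$ of the teeth of $\tilde u_2$ independently, each uniformly over its allowed range, and let $\Pi$ be the resulting law of $f$. This proves Theorem~\ref{thm:lower}(a). \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

A true null that is the only draw from its tooth looks like a draw spread over the whole cell, and so does a signal. The use of cells that are seen only once is familiar from lower bounds for testing uniformity (Paninski, 2008). Here we turn it into exact exchangeability of signals and true nulls.

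We work under the joint law of $f\sim\Pi$, the set $\F$ and the data. Fix $\delta\in(0,1/10)$ and an integer $L$ with $\int_{-L}^L\psi\ge1-\delta/2$. No cell has an integer in its interior, so $\int_{-L}^Lf=\int_{-L}^L\psi$. Let $\cI$ be the set of cells of the fine mesh contained in $[\mu-L,\mu+L]$, and take $n$ large enough that $\mu>2L$. We condition throughout on the positions of the teeth outside $\cI$, which fixes $f$ on $[-L,L]$. All estimates below are uniform in these positions. We call an event \emph{overwhelming} if it fails with probability at most $\exp(-n^\zeta)$, for some $\zeta>0$ and all large $n$.

\paragraph{Step 1: a mixture representation.}
With $w_I=\int_Iu_2$, write
\[
f(x)=f_0(x)+\sum_{I\in\cI}w_I\big(\phi_I(x)+\phi_I(-x)\big).
\]
Here $f_0\ge0$ is not random and equals $f$ on $[-L,L]$. Uniformly over $I\in\cI$,
\begin{equation}\label{sizes}
|I|=n^{-1/(s+1)+o(1)},\qquad w_I=|I|\,n^{-b+o(1)} .
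\end{equation}
Let $\nu_I=\E\phi_I$ be the tooth averaged over its position. If $I\subset[j,j+1)$, then $\nu_I$ is a density on $I$ bounded by $1/((1-1/j)|I|)$, because $y_I$ is uniform on an interval of length $(1-1/j)|I|$. Define
\[
p_I=(1-1/j)\,|I|\,\inf_{x\in I}f(x-\mu),\qquad p=\sum_{I\in\cI}p_I .
\]
Then $\sum_Ip_I\nu_I\le f_0(\cdot-\mu)$. On $[-L,L]$ the density $f$ is bounded and Lipschitz, with constants that do not depend on the positions of the teeth. Hence $p_I=O(|I|)$ and, comparing $p$ with a Riemann sum, $p\ge1-\delta$ for large $n$.

Let $c=n^{-b'}$ and $\tau=\min(1,n^{\beta-b'})$. By \eqref{b} and \eqref{sizes}, $cp_I\le w_I$ for large $n$. Given $\F$, we generate each $X_i$ by first drawing a label, independently for each $i$, and then drawing from the corresponding component in the table below. The probability of a label is the integral of its component.
\[
\begin{array}{l|c|c}
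\text{label}&\text{true null}&\text{signal}\\ \hline
\text{candidate at }I& cp_I\,\phi_I(x)&\tau p_I\,\nu_I(x)\\
\text{reserve at }I&0&(1-\tau)p_I\,\nu_I(x)\\
\text{user of }I&(w_I-cp_I)\phi_I(x)+w_I\phi_I(-x)&w_I\phi_I(x-\mu)+w_I\phi_I(\mu-x)\\
\text{other}&f_0(x)&f_0(x-\mu)-\sum_Ip_I\nu_I(x)
\end{array}
\]
All entries are nonnegative. Summed over all labels, the two columns give $f(x)$ and $f(x-\mu)$. The probabilities of the labels do not involve the positions of the teeth in $\cI$, so the labels are independent of these positions.

A candidate at $I$ is \emph{isolated} if no other index is a candidate at $I$ or a user of $I$. Let $\cC$ be the set of isolated candidates, $M=|\cC\cap\F|$ and $N=|\cC\setminus\F|$.

\paragraph{Step 2: isolated candidates are exchangeable.}
Let $\cG$ be generated by the labels, the data, $\F\setminus\cC$ and the randomization of the procedure. Then $\R$, $\cC$ and $M=m-|\F\setminus\cC|$ are $\cG$-measurable.

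Write $I_i$ for the cell of $i\in\cC$. Given $\F$, the indices in $\cC$ contribute the factor $\tau^Mc^N\prod_{i\in\cC}p_{I_i}$ to the probability of the labels, whichever $M$ of them are signals. Given $\F$ and the labels, the position of the tooth in $I_i$ affects no observation other than possibly $X_i$. After these positions are integrated out, the $X_i$ with $i\in\cC$ are independent with densities $\nu_{I_i}$, whether they are signals or not. They are also independent of the remaining observations, whose law involves $\F$ only through $\F\setminus\cC$. As the prior on $\F$ is uniform, $\cC\cap\F$ is uniform given $\cG$, and Lemma~\ref{lem:exch} applies.

\paragraph{Step 3: most candidates are isolated.}
The numbers of candidates among the signals and among the true nulls are $M_0\sim\mathrm{Bin}(m,\tau p)$ and $N_0\sim\mathrm{Bin}(n-m,cp)$. Both means grow like positive powers of $n$. The total number $Q$ of candidates and users has mean at most $\tau m+2n\sum_Iw_I\le n^{1-b+o(1)}$. By \eqref{b} we can fix $\sigma$ with $1-b<\sigma<1/(s+1)$. By Chernoff's bounds, the event
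\begin{equation}\label{counts}
\tau m/2\le M_0\le2\tau m,\qquad N_0\ge3cn/4,\qquad Q\le n^\sigma
\end{equation}
is overwhelming.

Condition on $\F$ and on all the labels except for the cells of the signal candidates, and suppose that \eqref{counts} holds. These $M_0$ cells are independent, and each equals $I$ with probability $p_I/p\le n^{-1/(s+1)+o(1)}$. So each signal candidate fails to be isolated with probability at most $n^{\sigma-1/(s+1)+o(1)}$, which is below $\delta/2$ for large $n$. Changing one of the cells changes the number of non-isolated signal candidates by at most 3. By McDiarmid's inequality, this number exceeds $\delta M_0$ with probability at most $\exp(-\delta^2M_0/18)$. The same argument applies to the true nulls. Therefore the event
\begin{equation}\label{isolated}
M_0-M\le2\delta\tau m,\qquad \tau m/4\le M\le2\tau m,\qquad N\ge cn/2
\end{equation}
is overwhelming.

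\paragraph{Step 4: true discoveries force false discoveries.}
Let $\mathcal{E}$ be the set of signals that are candidates or reserves. Since $p\ge1-\delta$, the event $|\F\setminus\mathcal{E}|\le2\delta m$ is overwhelming. A signal has the same distribution as a candidate at $I$ and as a reserve at $I$. So, given $\F$, $\mathcal{E}$, the data and $\R$, the members of $\mathcal{E}$ are candidates independently with probability $\tau$. By Chernoff's bound, the number of rejected signal candidates is at least $\tau|\R\cap\mathcal{E}|-\delta\tau m$, except with probability at most $\exp(-\delta^2\tau m/2)$. Together with \eqref{isolated}, this shows that the event
\[
|\R\cap\cC\cap\F|\ge\tau(T-5\delta m)
\]
is overwhelming.

If $T\ge9\delta m$, the right-hand side is at least $4\delta\tau m\ge2\delta M$. By Lemma~\ref{lem:exch} and \eqref{isolated}, it is therefore overwhelming that
\[
T<9\delta m\qquad\text{or}\qquad V\ge\delta N\ge\delta n^{1-b'}/2 .
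\]
Since $b'<\theta$, it follows from \eqref{manyV} that the event $\max\{n^\alpha\fdp,\fnp\}\ge1-9\delta$ is overwhelming.

\paragraph{Step 5: a fixed density.}
Averaging over the teeth outside $\cI$ and summing over $n$, we obtain
\[
\int\sum_n\P_f\big(\max\{n^\alpha\fdp,\fnp\}<1-9\delta\big)\,\Pi(df)<\infty .
\]
So, for $\Pi$-almost every $f$, the terms of the series tend to 0. We conclude by letting $\delta$ run through a sequence tending to 0. \qed

\subsection{Proof of Theorem~\ref{thm:run}}

\paragraph{FDR control.}
Condition on all the absolute values and on the signs of the false nulls. By \eqref{sym}, the signs of the true nulls are independent and uniform. Let $\ell^*$ be the length of the longest run of plus signs in the subsequence that they form. The true nulls within a run of plus signs of the full sequence are consecutive in this subsequence, so there are at most $\ell^*$ of them. The rejection set is a disjoint union of runs of length at least $k$, and hence $\fdp\le\ell^*/k$. Write $\log_2n=j_1+x$ with $j_1$ an integer and $0\le x<1$. Then
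\[
\E\ell^*\le\sum_{j\ge1}\min(1,n2^{-j})=j_1+2^x\le1+\log_2n ,
\]
so that $\fdr\le q$.

\paragraph{A bound on the FNR.}
Let $A\subset(0,\infty)$ be a union of $K$ intervals, and let $Y=\#\{i:-X_i\in A\}$. The indices with $|X_i|\in A$ occupy at most $K$ stretches of the sign sequence. Removing the $Y$ minus signs leaves at most $K+Y$ stretches of plus signs, and those of length at least $k$ are rejected. Thus at most $k(K+Y)$ indices with $X_i\in A$ are not rejected, and
\begin{equation}\label{runbound}
\fnr\le1-P_1(A)+\frac km\,(K+\E Y),\qquad\text{where}\quad \frac km=n^{\theta-1+o(1)} .
\end{equation}
By the symmetry of $f$, we have $\E Y=(n-m)\int_Af+m\int_Af(\cdot+\mu)$.

\paragraph{Case (i).}
Take $b\in(\theta,r)$, $t=(\gamma b\log n)^{1/\gamma}$ and $A=[t,\infty)$. Then $P_1(A)\to1$, $K=1$ and $\E Y\le n\Psi(t)=n^{1-b+o(1)}$. So the bound \eqref{runbound} tends to 0.

\paragraph{Case (ii).}
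Take $b$ with $\theta<b<\min\{r\kappa_-,s/(s+1)\}$, and then $a\in(b/r,\kappa_-)$. Let $h=n^{-b}$ and $W=[\mu-\sqrt\mu,\mu+\sqrt\mu]$. Apply Lemma~\ref{lem:partition} with $H=3$ to $W$ and to $W+\mu$. Let $A_1$ and $A_2$ be the unions of the intervals of these two partitions that meet $\{f\le h\}$. Then $f\le2h$ on $A_1\cup A_2$.

The set $A=A_1\cap(A_2-\mu)$ is a union of $K\le n^{b/s+o(1)}$ intervals, and $\E Y\le2nh|W|=n^{1-b+o(1)}$. Since $b/s<1-b$, the last term in \eqref{runbound} is at most $n^{\theta-b+o(1)}\to0$. For large $n$ we have $f\le n^{-ar+o(1)}\le h$ on $(W\cup(W+\mu))\setminus D_a$. Therefore
\[
1-P_1(A)\le\P(|Z|>\sqrt\mu)+\P(Z+\mu\in D_a)+\P(Z+2\mu\in D_a).
\]
This tends to 0 by Lemma~\ref{lem:thin}, because $D_a$ is thin. \qed

\subsection{Proof of Theorem~\ref{thm:block}}

Given the absolute values, Hoeffding's inequality and a union bound show that, with probability at least $1-ne^{-\Delta^2/2k}=1-1/n$,
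\begin{equation}\label{good}
\text{every block $B$ contains at most $n_B^-+\Delta$ true nulls with a plus sign.}
\end{equation}
On this event, \eqref{block} gives $\fdp\le q$.

For the comparison of power, let $\eps=m/(n-m)$, $\lambda'=q'/(1-q')$, and fix $\lambda$ with $\lambda'<\lambda<q/(1-q)$. Fix $\delta\in(0,1)$, and then $\eta>0$ so small that
\begin{equation}\label{eta}
(1+\lambda')\eta<\delta,\qquad \big(2+\lambda(1+\lambda')\big)\eta<(\lambda-\lambda')\delta .
\end{equation}
Take $L\ge1$ with $\P(|Z|>L)\le\eta$, and let $W=[\mu-L,\mu+L]$, which lies in $(0,\infty)$ for large $n$. Being continuous or of bounded variation, $f$ is bounded and Riemann integrable on $[-L,L]$.

\paragraph{Step 1: from $\R'$ to a region.}
Let $J=\lceil\eta^{-2}\rceil$. Partition $W$ into the sets
\[
B_j=\big\{x\in W: j\eta\eps f(x-\mu)\le f(x)<(j+1)\eta\eps f(x-\mu)\big\},\qquad 0\le j<J,
\]
and the remainder $B_J$, on which $f\ge J\eta\eps f(\cdot-\mu)$. For the procedure $\R'$, write $t=T/m$ and $t_j=T_{B_j}/m$. Then $t_j\le P_1(B_j)+\op$ and $\sum_jt_j\ge t-\eta-\op$. With probability tending to 1 we have $V\le\lambda'T$. Applying Lemma~\ref{lem:ratio} to $B_j$ with $c=j\eta\eps$, for $1\le j\le J$, we get
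\[
\sum_{j\le J}j\eta\,t_j\le\frac Vm+\op\le\lambda't+\op .
\]
In particular $t_J\le\lambda'\eta+\op$.

For a given realization, choose for each $j<J$ a subset of $B_j$ with $P_1$-measure $\min\{t_j,P_1(B_j)\}$, and let $A_0$ be the union of these subsets. Then
\begin{equation}\label{region}
P_1(A_0)\ge t-(1+\lambda')\eta-\op,\qquad \frac{P_0(A_0)}{\eps}\le\sum_{j<J}(j+1)\eta\,t_j\le\lambda't+\eta+\op .
\end{equation}
Moreover $f\le H_0\eps$ on $A_0$, where $H_0=J\eta\sup_{[-L,L]}f$.

\paragraph{Step 2: from a region to few intervals.}
Apply Lemma~\ref{lem:partition} to $W$ with $h=\eta\eps/(2L)$ and $H=2+2LH_0/\eta$, so that $Hh=H_0\eps+2h$. This gives a nonrandom partition into $K=O(n^{\beta/s})$ intervals of vanishing length. On an interval that meets $A_0$ we have $\min(f,Hh)<Hh$ throughout, so $f$ itself varies there by at most $h$. In each such interval, replace the part of $A_0$ by a subinterval of the same Lebesgue measure. The resulting set $A$ satisfies $|P_0(A)-P_0(A_0)|\le2Lh=\eta\eps$. By Riemann integrability, $|P_1(A)-P_1(A_0)|=o(1)$, uniformly in $A_0$.

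Define the nonrandom quantity
\[
\pi_n=\sup\big\{P_1(A): A\subset W\text{ is a union of at most $K$ intervals},\ P_0(A)\le\lambda\eps P_1(A)\big\},
\]
where $A=\emptyset$ is allowed. By \eqref{eta} and \eqref{region}, outside an event of vanishing probability, either $t<\delta$, or the set just constructed is admissible in this supremum and has $P_1(A)\ge t-\delta$. Hence $\P(t\le\pi_n+\delta)\to1$, and
\begin{equation}\label{competitor}
\fnr(\R')\ge1-\pi_n-\delta-o(1).
\end{equation}

\paragraph{Step 3: the block procedure.}
We show that $\fnr(\text{block})\le1-\pi_n+\delta+o(1)$. We may restrict attention to those $n$ with $\pi_n>\delta$. Take a nonrandom admissible set $A$ with $p:=P_1(A)\ge\pi_n-\delta/2\ge\delta/2$, and let $u=P_0(A)/\eps\le\lambda p$. Since $f$ is symmetric and $\P(Z+\mu<0)\to0$,
\[
\#\{i:X_i\in A\}=m(p+u+\op),\qquad \#\{i:-X_i\in A\}=m(u+\op).
\]
Let $S_0$ be the set of blocks in which every index has $|X_i|\in A$. These blocks contain all but at most $2kK$ of the indices with $|X_i|\in A$. We have $kK=o(m)$, because $\beta<s/(s+1)$ means $\beta/s<1-\beta$. Also $|S_0|\Delta/m=\op$, because $\Delta/k\to0$. Thus
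\[
\sum_{B\in S_0}n_B^+=m(p+u+\op),\qquad \sum_{B\in S_0}(n_B^-+\Delta)=m(u+\op).
\]
The difference $q(p+u)-u\ge(q-(1-q)\lambda)p$ is bounded away from 0. So $S_0$ satisfies \eqref{block} with probability tending to 1.

Let $S_1$ consist of the first $|S_0|$ blocks in the ordering used by the procedure. It has no more minus signs than $S_0$, and no fewer plus signs. So it satisfies \eqref{block} whenever $S_0$ does, and then $S_1\subset S$. If \eqref{good} also holds, the number of true discoveries is at least
\[
\sum_{B\in S_1}(n_B^+-n_B^--\Delta)\ge\sum_{B\in S_0}(n_B^+-n_B^--\Delta)=m(p+\op).
\]
This proves the claim. With \eqref{competitor} we obtain $\fnr(\text{block})\le\fnr(\R')+2\delta+o(1)$, and $\delta$ is arbitrary. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Abraham, K., I. Castillo, and E. Roquain (2024). Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52. arXiv:2109.13601.
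\item Arias-Castro, E. and S. Chen (2016). Distribution-free multiple testing. arXiv:1604.07520, version of April 2016.
\item Arias-Castro, E. and M. Wang (2013). Distribution-free tests for sparse heterogeneous mixtures. arXiv:1308.0346.
\item Barber, R. F. and E. J. Cand\`es (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.
\item Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57.
\item Cao, H., W. Sun, and M. R. Kosorok (2013). The optimal power puzzle: scrutiny of the monotone likelihood ratio assumption in multiple testing. \emph{Biometrika} 100.
\item Chen, S., A. Ying, and E. Arias-Castro (2018). A scan procedure for multiple testing. arXiv:1808.00631.
\item Chi, Z. (2007). On the performance of FDR control: constraints and a partial solution. \emph{Ann. Statist.} 35.
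\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Lei, L. and W. Fithian (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B} 80.
\item Marandon, A., L. Lei, D. Mary, and E. Roquain (2024). Adaptive novelty detection with false discovery rate guarantee. \emph{Ann. Statist.} 52.
\item Mary, D. and E. Roquain (2022). Semi-supervised multiple testing. \emph{Electron. J. Stat.} 16.
\item McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press.
\item Nie, Y. and Y. Wu (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
\item Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54.
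\item Patschkowski, T. and A. Rohde (2016). Adaptation to lowest density regions with application to support recovery. \emph{Ann. Statist.} 44.
\item Rabinovich, M., A. Ramdas, M. I. Jordan, and M. J. Wainwright (2020). Optimal rates and tradeoffs in multiple testing. \emph{Statist. Sinica} 30. arXiv:1705.05391.
\item Roquain, E. and N. Verzelen (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.} 50. arXiv:1912.03109.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3.
\item Sun, W. and T. T. Cai (2007). Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc.} 102.
\item Xiang, D., W. Fithian, N. Ignatiadis, J. A. Soloff, and A. Weinstein (2026). Estimating the local false discovery rate under an unknown symmetric null. arXiv:2606.11548.
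\end{list}
}

\end{document}
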